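# Hashing Modulo Bisimilarity Across a Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blaauwbroek, Olšák and Geuvers hash the nodes of a λ-term modulo bisimilarity. They ask for such a hash on arbitrary transition systems, with a view to graphs that are too large to minimize at once. We consider a finite, possibly nondeterministic transition system of size $n$ that is divided among $p$ sites, such that all transitions between sites end in an interface of $k$ states. Given shared randomness, the sites can compute $O(\log n)$-bit hashes for all states while each site communicates only $O(pk\log^2 n)$ bits. With high probability, two states receive the same hash exactly when they are bisimilar, wherever they are stored. The hashes are relative to the bisimilarity classes of the interface, and are canonical when the interface is empty. For constant $p$, the local work is $\tilde O((k+1)n)$. We also show that two sites need $\Omega(k\log(n/k))$ bits, and that for $3\le k\le n^{1/20}$ any protocol with at most $k-2$ messages needs polynomially many bits. For trace equivalence, simulation equivalence, and weak or branching bisimilarity, a single interface state already forces $\Omega(n)$ bits.

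## 1 Introduction

A hash modulo bisimilarity gives each state of a transition system a short code, such that states have the same code exactly when they are bisimilar, barring collisions. For acyclic systems, Merkle hashing does this in one bottom-up pass. Blaauwbroek, Olšák and Geuvers [5] handle the cycles that arise in a λ-term when variables point to their binders. They leave open how far this extends to mutual recursion and to arbitrary deterministic or nondeterministic systems. Their motivation is the analysis of graphs so large that the whole bisimulation relation cannot be computed at once.

We take up the question in that setting. The graph is stored in pieces, no site sees all of it, and cycles may run through several pieces. For an acyclic graph, it suffices to send one Merkle hash for each state on the boundary between pieces. We show that, for any fixed number of sites, arbitrary cycles and nondeterminism cost only one further logarithmic factor.

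### 1.1 Problem Description

Each site knows its own states and their outgoing transitions. A transition to another site must end in an *interface state*. All other states are *private*. We write $a.x$ for a state with one $a$-transition to $x$, use $+$ to combine transitions, and write $0$ for a state without transitions. Consider

$$
\text{site 1:}\quad w_1=a.b.w_2,\qquad\qquad \text{site 2:}\quad w_2=a.b.y,\quad y=a.b.w_1. \tag{1}
$$

The states $w_1$, $w_2$ and $y$ are bisimilar. If the sites treat $w_1$ and $w_2$ as opaque constants, they obtain three different terms. Even if they are told that $w_1$ and $w_2$ are bisimilar, and replace both by one constant $\star$, they obtain the different terms $a.b.\star$ and $a.b.a.b.\star$.

The missing information is that the private state $y$ is bisimilar to an interface state. A site may have $\Theta(n)$ candidates for this role. Whether a candidate qualifies can depend on candidates at another site, which depend on the first site in turn. There is no bottom-up order in which to resolve these questions.

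### 1.2 Markings and Bodies

Suppose that we mark every state that is bisimilar to an interface state, using one colour per bisimilarity class. The *body* of a state is its behaviour up to the next marked states. Bodies never cross between sites, so they can be hashed locally. In (1), we mark $w_1$, $w_2$ and $y$, and all three have the body $a.b.\star$. With this marking, two states are bisimilar exactly when their bodies are equal.

The task is therefore to find the marking. We can approach it from above, by marking everything and then removing marks from states with the wrong body. Unfortunately, this may take $\Theta(n)$ exchanges.

### 1.3 Speculation by Majority

To avoid these exchanges, each site runs partition refinement to completion without talking to the others. When the private states of a colour split, the site cannot know which part behaves like the interface states of that colour. It guesses the largest part.

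Two facts make this work. First, one comparison of bodies at step $t$ certifies all guesses made by all sites up to that step. Binary search can therefore find a step at which the guesses are still valid but the comparison fails. Second, such a failure either separates two interface states or eliminates half of some site's candidates for an interface state. Hence there are only $O(pk\log n)$ failures.

### 1.4 Hashing Across a Cut versus Distributed Partition Refinement

On one machine, bisimilarity takes $O(n\log n)$ time [21]. The standard distributed method is the signature refinement of Blom and Orzan [6, 7], which Birkmann, Deifel and Milius [4] extend to other system types. It runs for up to $n$ steps, in which the sites exchange signatures to agree on names for the current blocks. Its worst-case communication grows at least linearly with $n$, even for an interface of constant size. We know of no earlier bound sublinear in $n$, even for $p=k=2$.

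The trade-offs are as follows.

- Our communication depends on $n$ only through logarithms. The gain is large when the interface is small, and disappears when most states lie on the interface.
- For constant $p$, our local work is $\tilde O((k+1)n)$. Up to logarithms, this is within the quadratic worst case of signature refinement. It is near-linear only for small $k$.
- The hashes of [5] can be compared between independent runs. Ours can be compared between runs that use the same parameters and random string and have pointwise bisimilar interfaces. This includes all runs with an empty interface. Systems with unrelated interfaces must be compared by a joint run.

### 1.5 Applications

The direct application is the minimization of a state space that does not fit on one machine. Terms with binders or mutually recursive definitions are covered once references are drawn as edges, as in [5]. Libraries that refer to each other through few definitions can thus hash all their nodes consistently without exchanging their contents. The communication bound also holds for colour refinement and for lumping of Markov chains (Corollary 3.12). Our results are theoretical, and we report no experiments.

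### 1.6 Contributions

The *size* of a system is its number of states plus its number of transitions. Labels and actions have $O(\log n)$ bits, and $\tilde O$ hides factors polylogarithmic in $n$.

**Theorem 1.1 (hashing across a cut).** *Fix $d>0$. Let a labelled transition system of size at most $n$ be distributed over $p$ sites, with interface $w_1,\dots,w_k$, and let site $i$ hold a part of size $m_i$. Assume that the sites share a random string and know which site owns each $w_j$. There is a protocol in which each site computes an $O(\log n)$-bit hash for each of its states, with the following guarantees.*

1. *Each site sends and receives $O(pk\log^2 n)$ bits.*
2. *Site $i$ runs in time $\tilde O(m_i+pk(m_i+pk))$.*
3. *With probability at least $1-n^{-d}$, the following holds for all states simultaneously. Two states have equal hashes if and only if they are bisimilar. The hash of $x$ equals a value determined by $n$, the random string, and the bisimilarity classes of $x,w_1,\dots,w_k$.*

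For $k=0$ this gives a canonical near-linear hash for arbitrary transition systems. That case is a combination of known techniques (Lemma 3.9). The new content is the case $k>0$.

**Theorem 1.2 (lower bounds).** *Consider two sites with shared randomness and unlimited computing power, and systems of size at most $n$ with $k$ interface states. Site 1 must decide whether two of its states are equivalent, with error at most $1/3$.*

1. *For bisimilarity and $1\le k\le n/C$, where $C$ is an absolute constant, this needs $\Omega(k\log(n/k))$ bits.*
2. *For bisimilarity and $3\le k\le n^{1/20}$, a protocol with at most $k-2$ messages needs $\Omega(n^{1/8})$ bits.*
3. *For $k=1$, it needs $\Omega(n)$ bits for every equivalence between ready simulation equivalence and trace equivalence, and for every equivalence between branching bisimilarity and weak trace equivalence.*

Thus, for constant $p\ge2$ and $k\le n^{1-\varepsilon}$ with fixed $\varepsilon>0$, the communication in Theorem 1.1 is optimal up to a factor $O(\log n)$.

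Section 2 defines markings and bodies. Section 3 gives a naive procedure, makes it efficient, and turns it into a concrete protocol. Section 4 sketches the correctness proofs, which are given in full in Appendix A. Section 5 proves Theorem 1.2.

## 2 Definitions

### 2.1 Systems, Signatures and Bisimilarity

**Definition 2.1 (system, signature).** A *system* $G$ consists of a finite set $S$ of states, a label $\ell(x)$ for each state, and a finite set of transitions $x\xrightarrow{a}y$. For a function $f$ defined on the successors of $x$, let
$$\mathrm{sig}_f(x)=\big(\ell(x),\ \{(a,f(y)) \mid x\xrightarrow{a}y\}\big).$$

**Observation 2.2 (merging).** Suppose that $f(y)=f(y')$ implies $f'(y)=f'(y')$ on a set containing all successors of $x$ and $x'$. Then $\mathrm{sig}_f(x)=\mathrm{sig}_f(x')$ implies $\mathrm{sig}_{f'}(x)=\mathrm{sig}_{f'}(x')$.

**Definition 2.3 (bisimilarity).** A function $f$ on $S$ is *stable* if $f(x)=f(y)$ implies $\mathrm{sig}_f(x)=\mathrm{sig}_f(y)$. States $x$ and $y$ are *bisimilar*, written $x\sim y$, if $f(x)=f(y)$ for some stable $f$.

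This is the usual strong bisimilarity. States of different systems are compared in the disjoint union. The class $[x]$ of a state depends only on the part of the system reachable from it, and it is standard that

$$x\sim y\iff \mathrm{sig}_{[\cdot]}(x)=\mathrm{sig}_{[\cdot]}(y). \tag{2}$$

### 2.2 Distributed Systems

**Definition 2.4 (distributed system).** A *distributed system* is a system with a partition $S=S_1\cup\dots\cup S_p$ into nonempty sets and an *interface* $I=\{w_1,\dots,w_k\}\subseteq S$. Every transition from $S_i$ to $S_j$ with $i\ne j$ must end in $I$. The *private* states of site $i$ form the set $P_i=S_i\setminus I$.

Site $i$ knows the labels and outgoing transitions of the states in $S_i$, and $m_i$ counts these states and transitions. All sites know $n$, $p$, $k$ and the owner of each $w_j$. Each site is a RAM with $O(\log n)$-bit words that can read the shared random string and send messages to any other site. The input is fixed before the random string is drawn.

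### 2.3 Markings and Bodies

**Definition 2.5 (marking).** A *marking* is a function $\mu:S\to\{0,\dots,k\}$. States with value $0$ are *unmarked*, and the nonzero values taken by $\mu$ are its *colours*. We require that all interface states are marked, and that every colour is the colour of some interface state. The first interface state of a colour is its *leader*.

A marking is *sound* if $x\sim y$ implies $\mu(x)=\mu(y)$. It is *exact* if, for all $x\in S$ and $w\in I$, we have $\mu(x)=\mu(w)$ if and only if $x\sim w$.

**Definition 2.6 (body).** Let $\mu$ and $\nu$ be markings. The *cut system* $G[\mu,\nu]$ is obtained from $G$ as follows.

- Change the label of each state $x$ to $(\ell(x),\mu(x))$.
- Add states $\star_1,\dots,\star_k$ with distinct reserved labels and no transitions.
- Redirect each transition whose target $y$ has $\nu(y)\ne0$ to $\star_{\nu(y)}$.

The *body* $\beta(x)$ of $x\in S$ is its bisimilarity class in $G[\mu,\nu]$.

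In the algorithm, $\nu$ is a guess and $\mu$ is the last marking known to be sound. Keeping $\mu$ in the labels will let us verify the guess. Since interface states are marked, all transitions from $S_i$ in the cut system end in $S_i$ or in a star. Site $i$ can therefore determine its bodies from the marks of its own states and of the interface.

Put $\mathrm{cut}(y)=\star_{\nu(y)}$ if $\nu(y)\neq0$, and $\mathrm{cut}(y)=\beta(y)$ otherwise. Applying (2) to the cut system gives the following, with signatures taken in $G$:

$$\beta(x)=\beta(y)\iff \mu(x)=\mu(y)\ \text{ and }\ \mathrm{sig}_{\mathrm{cut}}(x)=\mathrm{sig}_{\mathrm{cut}}(y). \tag{3}$$

**Lemma 2.7.** *Let $\mu$ and $\nu$ be sound, and take bodies in $G[\mu,\nu]$.*

1. *Bisimilar states have equal bodies.*
2. *If any two states of the same $\nu$-colour have equal bodies, then states with equal bodies are bisimilar, and $\nu$ is exact.*

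Let $\mu^*(x)$ be the least $j$ with $x\sim w_j$, or $0$ if there is none. Any exact marking becomes $\mu^*$ when each colour is renamed to the index of its leader.

**Corollary 2.8.** *Two states have equal bodies in $G[\mu^*,\mu^*]$ if and only if they are bisimilar. The body of $x$ depends only on $[x],[w_1],\dots,[w_k]$.*

Both statements are proved in Appendix A.1.

## 3 Deciding Bisimilarity Through Speculation

By Corollary 2.8, it suffices to find an exact marking and hash the resulting bodies. For $k=0$ the zero marking is exact, so assume $k\ge1$. We first describe the procedures as if bodies could be compared directly. Hashes and messages enter in Section 3.3.

### 3.1 A Naive Procedure

**Definition 3.1 (repair).** Let $\beta$ denote bodies in $G[\mu,\nu]$, and let $c$ be a colour of $\nu$ with leader $w$. Put
$$X=\{x\in S\mid \nu(x)=c,\ \beta(x)\ne\beta(w)\}.$$
The marking $\mathrm{repair}(\mu,\nu,c)$ agrees with $\nu$ outside $X$. If $X$ contains an interface state, all of $X$ receives the least unused colour. Otherwise, $X$ becomes unmarked.

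An unused colour exists in the first case, because two interface states share the colour $c$.

**Observation 3.2.** If $\mu$ and $\nu$ are sound, then so is $\mathrm{repair}(\mu,\nu,c)$. Indeed, the new mark of $x$ is a function of $\nu(x)$ and $\beta(x)$, and Lemma 2.7(1) applies.

The naive procedure starts with $\mu(x)=1$ for all $x$. While some colour $c$ has states with different bodies in $G[\mu,\mu]$, it replaces $\mu$ by $\mathrm{repair}(\mu,\mu,c)$. Each repair creates a colour or unmarks a state, so the procedure terminates. By Lemma 2.7(2), the result is exact.

**Example 3.3.** Let site 1 hold the only interface state $w=a.w$. Let site 2 hold the chain $x_0=0$ and $x_j=a.x_{j-1}$ for $1\le j\le L$. At any moment, all marked states except the lowest marked $x_j$ have the body $a.\star_1$. Each repair unmarks one state, so $L+1$ repairs are needed.

### 3.2 Efficient Speculation

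In Example 3.3, site 2 could have guessed almost every repair by discarding the minority. We now make such guessing systematic. Fix a sound marking $\mu$.

**Definition 3.4 (speculation).** Site $i$ defines *names* $g^i_t:P_i\cup I\to\mathbb N$ for steps $t=0,1,\dots$, starting with $g_0^i(x)=\mu(x)$. Interface states keep their names forever. A *block* is a maximal set of private states with the same name. To obtain $g^i_{t+1}$, split every block according to $\mathrm{sig}_{g^i_t}$. One largest part keeps the name of the block, with ties broken by a fixed rule. Every other part receives its own new name, greater than $k$.

The *speculative marking* $\mu_t$ is defined, for $x\in P_i\cup I$, by $\mu_t(x)=g^i_t(x)$ if $1\le g^i_t(x)\le k$, and $\mu_t(x)=0$ otherwise. We write $\beta_t$ for bodies in $G[\mu,\mu_t]$, and
$$E_t(i,c)=\{x\in P_i\mid \mu_t(x)=c\}.$$

For a colour $c$, the sets $E_t(i,c)$ shrink as $t$ grows. They never become empty unless $E_0(i,c)$ is empty. Speculation needs no communication, but $\mu_t$ may be unsound.

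**Definition 3.5 (passing).** Step $t$ *passes* if the following conditions hold for every colour $c$, where $w$ is the leader of $c$.

- **(A)** Every interface state of colour $c$ has the body $\beta_t(w)$.
- **(B)** For each $i$ with $E_t(i,c)\neq\emptyset$, more than half of the states in $E_t(i,c)$ have the body $\beta_t(w)$.

If (A) or (B) is violated for $c$, then step $t$ *fails at* $c$.

**Definition 3.6 (efficient procedure).** Start with $\mu(x)=1$ for all $x$, and repeat the following *phase*.

1. Speculate from $\mu$. If step $n$ passes, output $\mu_n$ and stop.
2. Otherwise, find a failing step $t\le n$ such that $t=0$ or step $t-1$ passes.
3. Take the first colour $c$ at which step $t$ fails, and replace $\mu$ by $\mathrm{repair}(\mu,\mu_t,c)$.

The step $t$ is found by binary search. Start with the interval $[-1,n]$, and maintain that its upper end fails and that its lower end passes or equals $-1$. This examines $O(\log n)$ steps. It does not require passing to be monotone in $t$.

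On Example 3.3 with $L\ge2$, all steps pass until only two states of the chain are still marked. Two repairs then remove these marks.

**Theorem 3.7 (correctness of speculation).** *The procedure of Definition 3.6 outputs an exact marking after at most $k+pk\lceil\log_2(n+1)\rceil$ repairs.*

We postpone the proof to Section 4.

### 3.3 A Concrete Hashing Protocol

#### 3.3.1 Local Computation

A site must speculate, and it must hash its part of a cut system. The next two lemmas are proved in Appendix A.4. The first is an instance of the smaller-half technique [15, 9, 21].

**Lemma 3.8.** *In time $O(m_i\log^2 n)$, site $i$ can compute for every private state the first step, if any, at which its name changes. This determines all $\mu_t$ on $P_i$. The bisimilarity classes of a system of size $m=O(n)$ held by one site can be computed in time $O(m\log^2 n)$.*

The second lemma treats strongly connected components bottom-up, as in [18, 14, 5]. It uses canonical colour refinement [2] inside each component.

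**Lemma 3.9 (local hash).** *Fix $d>0$. The shared random string defines a function $H$ from bisimilarity classes of states in systems of size at most $2n$ to words of $O(\log n)$ bits. Two different classes collide with probability at most $n^{-d}$. For a system of size $m\le 2n$, the values of $H$ on all states can be computed in time $O(m\log^2 n)$.*

#### 3.3.2 Zero Tests

**Definition 3.10 (zero test).** In a *zero test*, each site supplies a bit vector of a common length, called its *share*. All sites learn whether the exclusive or of the shares is zero.

We use zero tests in three ways. All vectors have length polynomial in $n$.

- *Broadcast.* One test lets a site announce a bit.
- *Comparison.* Take a list of equations between words, where each side is known to a designated site. For each equation, a site supplies the exclusive or of the sides it holds. One test decides whether all equations in a given range hold. Binary search finds the first false equation with $O(\log n)$ tests.
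- *Listing.* Take a bit vector in which each entry is known to a designated site. Its next nonzero entry, or the absence of one, can be found with $O(\log n)$ tests.

Zero tests cost a constant number of bits each, amortized. Harms and Riazanov [13, Theorem 3.1] prove this for two-party equality tests, using the noisy tree walk of Feige et al. [11]. Appendix A.5 adapts their proof to $p$ sites and accounts for time.

**Lemma 3.11.** *Fix $d>0$. Suppose that a procedure makes at most $Q$ adaptive zero tests, where $1\le Q\le n^{O(1)}$, and that site $i$ needs time at most $T_i$ to write down its next share. The answers can be obtained, with error probability at most $n^{-d}$, by a protocol in which site $i$ sends and receives $O(Q+\log n)$ bits and runs in time $\tilde O(Q(T_i+Q))$.*

#### 3.3.3 Complexity

*Proof of Theorem 1.1.* We run Definition 3.6, representing every body by its hash under $H$. The run with true bodies is deterministic, and by Theorem 3.7 it involves polynomially many bodies. Choose the exponent in Lemma 3.9 so that, except with probability $n^{-d}/2$, the function $H$ is injective on these bodies and on those of $G[\mu^*,\mu^*]$. The hashed run then makes the same decisions as the true run.

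Each site keeps the marks of its own states. In addition, all sites keep the colours of the interface states and a *presence table*. This table records, for each site $i$ and each $c\le k$, whether $P_i$ contains a state of colour $c$. It is initialized with $p$ broadcasts, and speculation does not change it.

Conditions (A) and (B) form a list of at most $(p+1)k$ equations, ordered by colour. The shared data tells every site which equations are on the list. One side of each equation is the hashed body of a leader. For (A), the other side is the hashed body of an interface state. For (B), it is the hash held by a strict majority of $E_t(i,c)$, or a reserved word if there is no such majority. Hence one zero test decides whether a step passes, and $O(\log n)$ tests find the step $t$ and colour $c$ of a phase.

For the repair, the owner of the leader of $c$ broadcasts the leader's hashed body. Each site then knows its own part of the set $X$ from Definition 3.1. The shared data is updated as follows.

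- The sites alternately list the interface states of colour $c$ inside $X$ and outside $X$, and stop when either list ends. This takes $O((1+s)\log n)$ tests, where $s$ is the size of the smaller part. An interface state lies in the smaller part at most $\log_2 k$ times, so the values $s$ sum to at most $k\log_2k$.
- The sites list the entries of the presence table that changed. A colour is created once, and afterwards its set of states only shrinks. Thus each of the $pk$ entries changes at most twice in the whole run.

There are $O(pk\log n)$ phases, so the total number of tests is $Q=O(pk\log^2 n)$. By Lemmas 3.8 and 3.9, site $i$ needs time $T_i=\tilde O(m_i+pk)$ per test. We cut the procedure off if a hash collision makes it exceed these bounds. Lemma 3.11, with error $n^{-d}/2$, now gives the stated communication and time.

Finally, each site renames the exact marking to $\mu^*$ and outputs the hashes of its bodies in $G[\mu^*,\mu^*]$. For $k=0$, this is the only step. Corollary 2.8 gives the third claim. ∎

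**Corollary 3.12 (weighted systems).** *Let transitions carry weights in a countable commutative monoid. Let $\mathrm{sig}_f(x)$ record $\ell(x)$ and, for each action $a$ and value $v$, the total weight of the $a$-transitions from $x$ into $f^{-1}(v)$. For the resulting bisimilarity, claims 1 and 3 of Theorem 1.1 hold if local computation is unrestricted.*

*Proof.* When redirected transitions coincide in a cut system, add their weights. The proofs in Appendices A.1–A.3 use signatures only through Observation 2.2 and the standard facts stated with (2). These also hold for weights. There are countably many classes, so we can let $H$ assign an independent shared random word to each. The rest of the proof above is unchanged. ∎

Natural weights give colour refinement, also known as the one-dimensional Weisfeiler–Leman algorithm. Nonnegative rational weights give lumping of Markov chains.

## 4 Sketch of Correctness Proofs

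Fix a sound marking $\mu$. We compare speculation with the refinement that a single machine holding all of $G$ would perform:
$$f_0=\mu,\qquad f_{t+1}(x)=\big(f_t(x),\mathrm{sig}_{f_t}(x)\big).$$
Call step $t$ *faithful* if, for every site $i$ and all $x,y\in P_i\cup I$,
$$g^i_t(x)=g^i_t(y)\iff f_t(x)=f_t(y).$$
Step $0$ is always faithful. The following three theorems are proved in full in Appendices A.2 and A.3.

**Theorem 4.1.** *If step $t$ passes, then steps $0,\dots,t+1$ are faithful.*

*Proof sketch.* We use induction on the earlier step $r$, keeping the bodies $\beta_t$ fixed. As long as the steps up to $r$ are faithful, states with equal bodies have equal values of $f_{r+1}$. Condition (B) supplies a private state that has the body of the leader and that keeps its colour. This state shows that the site followed the correct part at step $r+1$. ∎

**Theorem 4.2.** *If step $n$ passes, then $\mu_n$ is exact.*

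*Proof sketch.* By step $n$, the local partitions are stable. All states in $E_n(i,c)$ then have the same body, so the majority in (B) is unanimous. Lemma 2.7(2) applies. ∎

Define the potential
$$\Phi(\mu)=\big(k-\text{number of colours of }\mu\big)+\sum_{i=1}^p\sum_{w\in I}\Big\lceil\log_2\big(1+|\{x\in P_i\mid\mu(x)=\mu(w)\}|\big)\Big\rceil .$$

**Theorem 4.3.** *If step $t$ is faithful and fails at $c$, then $\mu'=\mathrm{repair}(\mu,\mu_t,c)$ is sound and $\Phi(\mu')\le\Phi(\mu)-1$.*

*Proof sketch.* A faithful step has a sound marking. A violation of (A) creates a colour, and a violation of (B) halves one of the sets counted by $\Phi$. ∎

*Proof of Theorem 3.7.* The initial marking is sound. By Theorem 4.1, the step $t$ selected in a phase is faithful. By Theorem 4.3, the repair preserves soundness and decreases $\Phi$. Since $0\le\Phi\le k+pk\lceil\log_2(n+1)\rceil$, the number of repairs is as claimed. The output is exact by Theorem 4.2. ∎

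## 5 Lower Bounds

We use three known bounds for two-party protocols with shared randomness and bounded error. Write $[M]=\{1,\dots,M\}$.

- *Lopsided disjointness* [22, Theorem 4]. Let $A,B\subseteq[kM]$ with $|B|=k$, and fix $\delta>0$. To decide whether $A\cap B=\emptyset$, either the holder of $B$ sends at least $\delta k\log_2 M$ bits, or the holder of $A$ sends at least $kM^{1-O(\delta)}$ bits.
- *Pointer chasing* [20]. Player 1 holds $\varphi_1:[M]\to[M]$ and player 2 holds $\varphi_2:[M]\to[M]$. Let $z_0=1$, and obtain $z_j$ from $z_{j-1}$ by applying $\varphi_1$ for odd $j$ and $\varphi_2$ for even $j$. Computing the parity of $z_k$ with $k$ messages, the first sent by player 2, needs $\Omega(M/k^2-k\log M)$ bits.
- *Disjointness* [16]. Deciding whether two subsets of $[M]$ are disjoint needs $\Omega(M)$ bits. By complementation, so does deciding inclusion.

*Proof of Theorem 1.2(1).* Let $M=\lfloor n/(7k)\rfloor$. Site 2 holds $k$ interface states without transitions, labelled by the elements of $B$. Site 1 holds a state $v_j$ with label $j$ and no transitions for each $j\in[kM]\setminus A$. It also holds the equally labelled states
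$$s=\sum_{j\notin A}a.v_j,\qquad s'=\sum_{j\notin A}a.v_j+\sum_{w\in I}a.w .$$
The size is at most $7kM$, and $s\sim s'$ if and only if $A\cap B=\emptyset$. For a small enough $\delta$, both alternatives in the lopsided bound are $\Omega(k\log M)$. ∎

*Proof of Theorem 1.2(2).* We encode the pointer $z_j$ by the class of $w_j$. The difficulty is that this class must not depend on the unused entries of the owner's table, since the other site could not then recognize it. We hide those entries among redundant transitions.

Write $\langle x,y,b\rangle$ for a private state with label $b$, an $L$-transition to $x$ and an $R$-transition to $y$. Both sites hold private states $v_{0,b}$ for $b\in[M]$, with label $b$ and no transitions. At each site, put $w_0=v_{0,1}$. For $j=1,\dots,k$, both sites hold private copies of
$$T_j=\{\langle v_{j-1,r},v_{j-1,r'},b\rangle\mid r,r',b\in[M],\ r\ne r'\},$$
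$$v_{j,b}=\sum_{u\in T_j}a.u+a.\langle w_{j-1},w_{j-1},b\rangle\qquad(b\in[M]).$$
The interface state $w_j$ belongs to site 1 for odd $j$ and to site 2 for even $j$. With $\varphi$ the table of its owner, it is
$$w_j=\sum_{u\in T_j}a.u+\sum_{r\in[M]}a.\langle v_{j-1,r},w_{j-1},\varphi(r)\rangle .$$
States defined by sums have label $0$. The two copies of each private state are bisimilar by construction.

We claim that $v_{j,1},\dots,v_{j,M}$ are pairwise non-bisimilar and that $w_j\sim v_{j,z_j}$. This is clear for $j=0$. Assume it for $j-1$. The only successor of $v_{j,b}$ whose own two successors are bisimilar is $\langle w_{j-1},w_{j-1},b\rangle$. Its label determines $b$, which proves the first part. Now consider the successor $\langle v_{j-1,r},w_{j-1},\varphi(r)\rangle$ of $w_j$. If $r\ne z_{j-1}$, it is bisimilar to a member of $T_j$. If $r=z_{j-1}$, it is bisimilar to $\langle w_{j-1},w_{j-1},z_j\rangle$. Hence $w_j\sim v_{j,z_j}$.

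Let site 1 also hold $s=\sum_b a.v_{k,b}$, summed over the $b$ of odd parity, and $s'=s+a.w_k$. Then $s\sim s'$ if and only if $z_k$ has odd parity. The system has size $O(kM^4)$, so we can take $M=\Theta((n/k)^{1/4})$.

Given a protocol with at most $k-2$ messages, prepend an empty message from site 2 if necessary, and append the answer. This solves pointer chasing with at most $k$ messages. For $k\le n^{1/20}$ we have $M/k^2=\Omega(n^{11/80})$ and $k\log M=O(n^{1/20}\log n)$, which gives the bound. ∎

*Proof of Theorem 1.2(3).* Site 1 holds $A\subseteq[M]$. Site 2 holds $B\subseteq[M]$ and the only interface state $w$. We use the elements of $[M]$ as actions and give all states the same label. By adding a common element, we may assume that both sets are nonempty.

For the first range of equivalences, put
$$u=\sum_{j\in A}a.j.0,\qquad w=\sum_{j\in B}a.j.0,\qquad s=a.u,\qquad s'=a.u+a.w .$$
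If $B\subseteq A$, then $u$ ready-simulates $w$, so $s$ and $s'$ ready-simulate each other. Otherwise $s'$ has a trace $aaj$ that $s$ lacks.

For the second range, let $\tau$ be the silent action and put
$$w=\sum_{j\in B}j.0,\qquad s=\tau.w,\qquad s'=\tau.w+\sum_{j\in A}j.0 .$$
If $A\subseteq B$, then $s$, $s'$ and $w$ are branching bisimilar. Otherwise $s'$ has a weak trace that $s$ lacks. Both systems have size $O(M)$. See [12] for the definitions of these equivalences. ∎

## 6 Related and Future Work

The comparison with [5] and with distributed partition refinement is in Section 1.4.

**Hashing of terms and graphs.** Maziarz et al. [19] hash λ-terms modulo ordinary α-equivalence. Mauborgne [18] gives unique representations of regular trees, and Helbling [14] hashes directed graphs by canonizing their strongly connected components. These methods need access to a whole component, whereas ours allows components to span several sites. One might hope instead to summarize a piece with unresolved references by one short hash. Theorem 1.2(2) with $k=3$ rules out polylogarithmic summaries of this kind for nondeterministic systems.

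**Partitioned graphs.** Fan et al. [10] match a query pattern against a distributed graph by simulation, with communication bounded in terms of the pattern and the cut. In our problem, both behaviours being compared are large and distributed. Biondi, Tribastone and Tschaikowski [3] run colour refinement in batches and isolate the boundary nodes of each batch. They note that one such round may give a finer colouring than the coarsest stable one. System (1) shows the same effect.

**Guessing and verification.** Predicting with the majority of the surviving candidates is the halving algorithm of online learning [17]. Letting parties guess a transcript and then search for their first disagreement is a known way to compress protocols [1, 8]. What is specific to bisimilarity is that a site's own private states form a sufficient set of candidates, and that bodies certify the guesses (Theorem 4.1).

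**Open questions.** We do not know whether the factor $p$ in the communication per site is necessary, or whether $\tilde O(k)$ communication is compatible with $\tilde O(n)$ local work. It also remains open whether a hash that is independent of the interface can be computed with communication polynomial in $k$ and $\log n$.

## A Proofs

### A.1 Bodies Characterize Bisimilarity

*Proof of Lemma 2.7.* (1) On the cut system, define $F(x)=[x]$ for $x\in S$, with the class taken in $G$, and $F(\star_c)=\star_c$. Let $e(y)=\star_{\nu(y)}$ if $\nu(y)\ne0$, and $e(y)=[y]$ otherwise. The $F$-signature of $x$ in the cut system consists of $\mu(x)$ and $\mathrm{sig}_e(x)$. Since $\nu$ is sound, $e$ is constant on bisimilarity classes. If $x\sim y$, then $\mathrm{sig}_e(x)=\mathrm{sig}_e(y)$ by (2) and merging, and $\mu(x)=\mu(y)$ by soundness. Hence $F$ is stable, so $x\sim y$ implies $\beta(x)=\beta(y)$.

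(2) By hypothesis, $\mathrm{cut}(x)=\mathrm{cut}(y)$ implies $\beta(x)=\beta(y)$. By (3), the function $\mathrm{cut}$ is therefore stable on $G$. Thus $\mathrm{cut}(x)=\mathrm{cut}(y)$ implies $x\sim y$.

Now let $\beta(x)=\beta(y)$. By (3) and merging, $\mathrm{sig}_{[\cdot]}(x)=\mathrm{sig}_{[\cdot]}(y)$, so $x\sim y$ by (2). In particular, $\nu(x)=\nu(w)$ implies $x\sim w$ for $w\in I$. The converse holds because $\nu$ is sound. ∎

*Proof of Corollary 2.8.* The marking $\mu^*$ is sound. States of the same colour are bisimilar, so they have equal bodies by Lemma 2.7(1). Both parts of the lemma therefore apply, which proves the first claim.

Let $G'$ be another system with interface states $w'_j\sim w_j$, and let $x'$ be a state of $G'$ with $x'\sim x$. The markings $\mu^*$ of $G$ and $G'$ together form a sound marking of the disjoint union. By Lemma 2.7(1), $x$ and $x'$ have the same body. ∎

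### A.2 Passing Implies Faithfulness

In this subsection and the next, $\mu$ is sound. Note that $f_t(x)$ determines $f_s(x)$ for all $s\le t$. In particular, it determines $\mu(x)$.

**Lemma A.1.** *If step $s$ is faithful, then for all $x\in S$ and $w\in I$,*
$$\mu_s(x)=\mu(w)\iff f_s(x)=f_s(w).$$
*Moreover, $\mu_s$ is sound.*

*Proof.* Choose $i$ with $x\in P_i\cup I$. Then $\mu_s(x)=\mu(w)$ if and only if $g^i_s(x)=g^i_s(w)$, which gives the equivalence.

By induction on $s$, using (2) and merging, each $f_s$ is constant on bisimilarity classes. Let $x\sim y$, and suppose that one of them, say $x$, is marked by $\mu_s$. Its colour is $\mu(w)$ for some $w\in I$. Then $f_s(y)=f_s(x)=f_s(w)$, so $y$ has the same colour. ∎

The next lemma does not assume that $\mu_t$ is sound.

**Lemma A.2.** *Let $r\le t$, and suppose that steps $0,\dots,r$ are faithful. Then $\beta_t(x)=\beta_t(y)$ implies $f_{r+1}(x)=f_{r+1}(y)$ for all $x,y\in S$.*

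*Proof.* We show by induction on $s=0,\dots,r+1$ that equal values of $\beta_t$ imply equal values of $f_s$. For $s=0$ this is part of (3).

Assume the claim for some $s\le r$, and let $\mathrm{cut}$ refer to $G[\mu,\mu_t]$. We first show that $\mathrm{cut}(x')=\mathrm{cut}(y')$ implies $f_s(x')=f_s(y')$.

- If $x'$ and $y'$ are unmarked by $\mu_t$, they have equal bodies, and the induction hypothesis applies.
- Otherwise they have the same $\mu_t$-colour $\mu(w)$ for some $w\in I$. Since $s\le t$, they also have this colour under $\mu_s$. Lemma A.1 gives $f_s(x')=f_s(w)=f_s(y')$.

Now let $\beta_t(x)=\beta_t(y)$. By (3) and merging, $\mathrm{sig}_{f_s}(x)=\mathrm{sig}_{f_s}(y)$. The induction hypothesis also gives $f_s(x)=f_s(y)$. Hence $f_{s+1}(x)=f_{s+1}(y)$. ∎

*Proof of Theorem 4.1.* Step $0$ is faithful. Suppose that steps $0,\dots,r$ are faithful for some $r\le t$. Fix a site $i$ and omit the superscript. We check faithfulness at step $r+1$ for each kind of pair.

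**Two private states $x,y$.** By construction, $g_{r+1}(x)=g_{r+1}(y)$ if and only if $x$ and $y$ agree on both $g_r$ and $\mathrm{sig}_{g_r}$. Their successors lie in $P_i\cup I$, where $g_r$ and $f_r$ induce the same partition. By merging in both directions, the condition is equivalent to $f_{r+1}(x)=f_{r+1}(y)$.

**Two interface states.** If their names agree, they have the same colour. By (A) they have the same body $\beta_t$, and by Lemma A.2 they agree on $f_{r+1}$. Conversely, if they agree on $f_{r+1}$, then they agree on $\mu$ and hence have the same name.

**A private state $x$ and an interface state $w$ of colour $c$.** Suppose first that $E_0(i,c)$ is empty. Then $\mu(x)\neq c$ and $g_{r+1}(x)\ne c$, so both sides of the equivalence are false.

Otherwise $E_t(i,c)$ is nonempty. Let $U$ be the set of its states with body $\beta_t(w)$. By (A) and (B), $U$ contains more than half of $E_t(i,c)$. By Lemma A.2, every $u\in U$ has $f_{r+1}(u)=f_{r+1}(w)$.

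We claim that every $u\in U$ also has $g_{r+1}(u)=c$. If $r<t$, this follows from $U\subseteq E_t(i,c)\subseteq E_{r+1}(i,c)$. If $r=t$, the first case shows that $U$ lies in a single part when the block $E_t(i,c)$ is split. That part contains more than half of the block, so it keeps the name $c$.

Pick $u\in U$. Applying the first case to $x$ and $u$ gives
$$g_{r+1}(x)=c\iff g_{r+1}(x)=g_{r+1}(u)\iff f_{r+1}(x)=f_{r+1}(u)\iff f_{r+1}(x)=f_{r+1}(w).$$
Since $g_{r+1}(w)=c$, this completes the induction. ∎

### A.3 Exactness and Progress

*Proof of Theorem 4.2.* By Theorem 4.1 and Lemma A.1, $\mu_n$ is sound. Fix a site $i$. A step that changes a name increases the number of blocks. After a step without changes, no name changes again. Since $|P_i|\le n$, we have $g_{n+1}=g_n$. Thus private states that agree on $g_n$ also agree on $\mathrm{sig}_{g_n}$. They agree on $\mu$ as well, because blocks only split.

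The set consisting of $P_i$ and the stars is closed under the transitions of $G[\mu,\mu_n]$. On this set, let $F$ be $g_n$ on $P_i$ and the identity on stars. The $F$-signature of $x\in P_i$ consists of $\mu(x)$ and $\mathrm{sig}_e(x)$, where $e(y)=\star_{g_n(y)}$ if $1\le g_n(y)\le k$, and $e(y)=g_n(y)$ otherwise. Since $e(y)$ is a function of $g_n(y)$, merging shows that $F$ is stable.

Consequently, all states in $E_n(i,c)$ have the same body. By (B), it is the body of the leader of $c$. Together with (A), this shows that all states of any one $\mu_n$-colour have the same body. By Lemma 2.7(2), $\mu_n$ is exact. ∎

*Proof of Theorem 4.3.* The marking $\mu_t$ is sound by Lemma A.1, so $\mu'$ is sound by Observation 3.2.

For every $w\in I$, the equality $\mu'(x)=\mu'(w)$ implies $\mu(x)=\mu(w)$. Also, no colour disappears. Hence no term of $\Phi$ increases.

If (A) is violated for $c$, the repair creates a colour. If (B) is violated for $c$ at site $i$, let $w$ be the leader of $c$. Then
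$$|\{x\in P_i\mid \mu'(x)=\mu'(w)\}|\le\tfrac12|E_t(i,c)|\le\tfrac12|E_0(i,c)|,$$
and $E_0(i,c)$ is nonempty. The quantity $\lceil\log_2(1+z)\rceil$ is the number of binary digits of $z$, so the term for $i$ and $w$ drops by at least one. ∎

### A.4 Local Computation

*Proof of Lemma 3.8.* Store each block as a linked list together with its size. For each private state $x$, keep a balanced search tree that counts its transitions for each pair of an action and a target name. For the first split, compute and sort all signatures.

For $t\ge1$, let $\Delta_t(x)$ be the symmetric difference of the sets of pairs in $\mathrm{sig}_{g_t}(x)$ and $\mathrm{sig}_{g_{t-1}}(x)$. States in one block of $g_t$ agree on $\mathrm{sig}_{g_{t-1}}$. They therefore agree on $\mathrm{sig}_{g_t}$ exactly when they agree on $\Delta_t$.

Let $e_t$ be the number of transitions into states whose names differ between $g_{t-1}$ and $g_t$. Updating the counts along these transitions gives all nonempty sets $\Delta_t(x)$. Their total size is at most $2e_t$. Sorting the states concerned by name and by $\Delta_t$ takes $O(e_t\log n)$ time. The remaining states of each affected block form one part of known size, which we traverse only if it must be renamed.

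A renamed state lies in a part of at most half the size of its block. Each state is therefore renamed at most $\log_2 n$ times, and $\sum_te_t=O(m_i\log n)$. We stop at the first step that renames nothing, so the total time is $O(m_i\log^2n)$.

With one site, no interface and $\mu=0$, this process is ordinary signature refinement. Its final blocks are the bisimilarity classes. ∎

For Lemma 3.9 we use the following result [2, Theorem 9]. Take a digraph with $V$ vertices and $E$ arcs, coloured surjectively by an initial segment of the positive integers. In time $O((V+E)\log V)$, one can compute a refining colouring, again by an initial segment, in which vertices of equal colour have equally many out-neighbours of each colour. It is *canonical*: every isomorphism that preserves the input colours also preserves the output colours.

*Proof of Lemma 3.9.* Fix a sufficiently large prime $q=n^{O(1)}$. The random string supplies independent uniform elements $\rho_0,\dots,\rho_{2n}\in\mathbb F_q$. For a sequence $\sigma$ over $\mathbb F_q$, let $U_h(\sigma)$ be the value at $\rho_h$ of the monic polynomial whose other coefficients are $\sigma$. Two different sequences of length $O(n)$ collide under $U_h$ with probability $O(n/q)$.

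**Construction.** Take the quotient of the system by bisimilarity and compute its strongly connected components. The *height* of a component, and of its states, is the length of the longest path from it in the acyclic graph of components. We process the components by increasing height.

Let $D$ have height $h$. The *decoration* of $x\in D$ consists of $\ell(x)$ and the sorted set of pairs $(a,H(y))$ over all transitions $x\xrightarrow{a}y$ that leave $D$. Build a digraph on $D$ by subdividing each transition inside $D$ with a new vertex. Decorate each new vertex by its action and a tag that distinguishes it from states. Colour the vertices by the ranks of their decorations in sorted order, and let $\pi$ be the canonical refinement from [2].

The *code* of $D$ is the sorted, duplicate-free list of all pairs $(\pi(x),\text{decoration of }x)$ for $x\in D$ and all triples $(\pi(x),a,\pi(y))$ for transitions inside $D$. We write it in a uniquely decodable way over $\mathbb F_q$, and put
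$$H(x)=\big(h,\ U_h(\mathrm{code}(D)),\ \pi(x)\big).$$
This value consists of three field elements, so the codes have total length $O(m)$. The quotient takes time $O(m\log^2n)$ by Lemma 3.8, and the remaining work fits within that bound.

**Invariance.** The part of the quotient reachable from $x$ is determined by $[x]$ up to isomorphism. By induction on the height, and because $\pi$ is canonical, isomorphisms preserve decorations, codes and $H$. Thus $H$ is a function of the bisimilarity class, for every choice of the random string.

**Collisions.** Given two classes, take the quotient of the union of two systems containing them. It has size at most $4n$, and by invariance we may compute $H$ there. Condition on values $\rho_0,\dots,\rho_{h-1}$ for which $H$ is injective on the states of height less than $h$.

Let $D$ have height $h$. States of $D$ with equal $\pi$ have equal labels, the same transitions leaving $D$, and the same set of pairs $(a,\pi(y))$ for transitions inside $D$. They are therefore bisimilar, and hence equal. Likewise, if two components of height $h$ have the same code, then matching their states by $\pi$, together with the identity on lower states, gives a bisimulation. So the components are equal.

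Distinct components of height $h$ thus have distinct codes, and these codes do not depend on $\rho_h$. Unless two of them collide under $U_h$, the function $H$ is injective up to height $h$. Summing over all heights and all pairs of components bounds the failure probability by $O(n^3/q)$. This is at most $n^{-d}$ for a suitable $q$. ∎

### A.5 Simulating Zero Tests

*Proof of Lemma 3.11.* First multiply every share by a shared random binary matrix with $O(\log n)$ rows. A zero sum stays zero. Except with probability $n^{-d}/2$, each nonzero sum in the correct run stays nonzero. Fix such a matrix, so that shares are now single words.

Extend the procedure to all finite sequences of answers. A site supplies a zero share if it has terminated, reaches an inconsistent state, or exceeds time $T_i$. It logs its memory writes, so that it can undo an answer.

A *probe* of a vector, given as the exclusive or of one share per site, computes three fresh random parities of that vector. It never rejects the zero vector, and it rejects a nonzero vector with probability $7/8$. The parities are added up a binary tree on the sites, and the result is sent back down. Each site thus communicates $O(1)$ bits per probe.

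The sites maintain a common sequence of answers, initially empty. In each round, they probe the concatenation of all tests in the sequence that were answered "zero". If this probe rejects, they delete the last answer. Otherwise they probe the next test and append the outcome.

Let $\Psi$ be the length of the longest correct prefix of the sequence, minus the number of answers after that prefix. Each round changes $\Psi$ by $\pm1$.

- If the sequence is correct, the first probe accepts, and the appended answer is correct with probability at least $7/8$.
- If the sequence is incorrect, its first wrong answer is a false "zero". The first probe then rejects with probability $7/8$, and an answer beyond the correct prefix is deleted.

So $\Psi$ increases with probability at least $7/8$, conditional on any history. By Hoeffding's inequality, after $R$ rounds we have $\Psi\ge R/2$, except with probability $e^{-R/32}$. For a suitable $R=2Q+O(\log n)$, the first $Q$ answers are therefore correct, except with probability $n^{-d}/2$. Each round takes site $i$ time $\tilde O(T_i+R)$. ∎
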